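# Low-degree and cryptographic barriers to ideal adaptation in wavelet ANOVA regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On any design, exhaustive model selection estimates a regression function at the design points within a logarithmic factor of the ideal wavelet risk. We show that two large classes of estimators lose more than any power of the logarithm. This happens with only two inputs and their interaction, on the Hammersley and Sobol' designs with $n=2^m$ points.

For $\alpha,\beta>0$ with $\alpha+\beta<1/3$ and large $m$, we construct a random regression function on which model selection has average risk at most $2^{-m^\alpha}\sigma^2$. Every estimator that is a polynomial of degree at most $2^{m^\beta}$ in the responses has average risk at least $\sigma^2/24$. Least squares penalized by a sum of polynomially many reproducing kernel norms has average risk at least of order $\sigma^2/\log n$, for any kernels chosen from the design and any tuning. For additive models with $d$ inputs on a suitable Latin hypercube, the same estimators lose a factor exponential in a power of $d$. These bounds are unconditional.

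We also prove that a polynomial time estimator with polylogarithmic loss would break the Banerjee–Peikert–Rosen pseudorandom function with a small modulus. Its security in that range is conjectural.

*Keywords:* Wavelet, ANOVA, Oracle inequality, Latin hypercube, Computational lower bound, Matrix rigidity.

## 1. Introduction

We study the regression model

$$y_i=f(\boldsymbol x_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$

where the points $\boldsymbol x_i\in[0,1)^d$ are fixed, $\sigma$ is known and the $\xi_i$ are independent standard normal variables. The loss is $\|\hat f-f\|_n^2=n^{-1}\sum_i(\hat f-f)^2(\boldsymbol x_i)$.

A main reason to use wavelets is ideal adaptation (Donoho and Johnstone, 1994). On a regular grid, a fast thresholding rule performs within a logarithmic factor of an oracle that knows which coefficients to keep. Many authors have sought to carry wavelet methods beyond grids, among them Kovac and Silverman (2000), Kerkyacharian and Picard (2004), Amato et al. (2006) and Haris et al. (2018).

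Touzani and Busby combine wavelet kernels with the COSSO of Lin and Zhang (2006). Their estimator, WK-ANOVA, fits main effects and two-way interactions on an arbitrary design, and they test it on Latin hypercubes. For additive functions of known smoothness they obtain a rate at the design points which holds for every design.

This leads to the question whether ideal adaptation itself survives in the wavelet ANOVA model. Statistically it does, by exhaustive search (Birgé and Massart, 2001). Guarantees for efficient methods use additional structure: a compatibility condition (Meier et al., 2009), uniformly random points (Lippert et al., 2023), or an oracle limited to recursive partitions (Donoho, 1997; Chatterjee and Goswami, 2021).

Obstructions are known for general sparse linear regression. Zhang et al. (2014, 2017) treat estimators with sparse output and coordinatewise penalties. Kelner et al. (2021) treat the lasso after a change of basis. Kelner et al. (2024) and Buhai et al. (2024) give low-degree evidence against general efficient estimators. These results rely on specially built designs with many covariates. In a bivariate wavelet model on a standard design, the regression matrix is prescribed.

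We show that a barrier appears there nonetheless. Our main theorem constructs functions which have few wavelet terms, although their values on the design are independent to a very high order. This defeats low-degree polynomial estimators, in the sense of Schramm and Wein (2022). It also defeats the WK-ANOVA criterion, and continues to do so if its kernels are replaced by any other family of polynomial size. To our knowledge, no barrier of this kind was known for a standard dictionary in fixed dimension.

The results are asymptotic, with large constants, and the loss that we exhibit is smaller than any power of $n$. Low-degree bounds do not by themselves exclude every efficient algorithm (Holmgren and Wein, 2021). Our statement about all polynomial time estimators is a reduction from a cryptographic problem.

The proofs combine several ideas from complexity theory:

- The combinatorics of rectangles on the Hammersley set is familiar from range searching (Chazelle, 1990).
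- The compression of product functions is the mechanism behind the non-rigidity theorems of Alman and Williams (2017) and Dvir and Liu (2020).
- Daniely (2016) obtains hard learning problems by interpolating a modular sum on its typical range.
- The passage from expanders to high independence is due to Siegel (2004). Expanders with linear neighbour maps are studied by Oliveira et al. (2019).

Section 2 describes the dictionaries and designs. Section 3 gives the construction and the unconditional bounds, and Section 4 the reduction. Section 5 works out the resulting rates. The proofs follow the conclusion.

## 2. Wavelet dictionaries and Latin hypercube designs

### 2.1. Ideal risk

Fix a compactly supported orthonormal wavelet, either continuous or the Haar wavelet, and periodize it on $[0,1)$. Let $n=2^m$. We keep the constant function and the wavelets $\psi_{j,k}$ with $j<m+J_0$, where $J_0$ is a sufficiently large constant. The constants $J_0$, $C$ and $c$ depend only on the wavelet.

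The *additive dictionary* consists of these functions of each input. The *interaction dictionary* also contains their products over two distinct inputs, with all pairs of scales. It corresponds to the tensor product space in equation (5) of Touzani and Busby; their equation (7) retains only equal scales.

For an expansion $g$ in the dictionary, let $|g|_0$ be its number of terms. The ideal risk is

$$\rho(f)=\min_g\Big\{\|f-g\|_n^2+\frac{\sigma^2(1+|g|_0)}{n}\Big\}.$$

For $d\le n$ the dictionaries have size polynomial in $n$. Let $\hat f_0$ be the least squares estimator with penalty $C\sigma^2|g|_0(\log n)/n$. By Birgé and Massart (2001), for every design and every $f$,

$$\mathbb E\|\hat f_0-f\|_n^2\le C(\log n)\,\rho(f).\tag{1}$$

### 2.2. Designs

Our designs are Latin hypercubes: each input takes each value $0,1/n,\dots,(n-1)/n$ once. The points are labelled by $z\in\{0,1\}^m$.

A planar design is of *Hammersley type* if it has a labelling with the following property. For every $j$, points sharing their first $j$ bits are consecutive along the first axis, and points sharing their last $j$ bits are consecutive along the second.

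Recall that a digital $(0,m,2)$-net in base 2 consists of the points whose coordinates have binary digits $G_1k$ and $G_2k$, for $k\in\mathbb F_2^m$. Here $G_1,G_2$ are $m\times m$ matrices such that, for every $j$, the first $j$ rows of $G_1$ and the first $m-j$ rows of $G_2$ are linearly independent. The Hammersley set is such a net. So are the first $2^m$ Sobol' points in their first two coordinates (Dick and Pillichshammer, 2010).

**Lemma 2.1.** *Every digital $(0,m,2)$-net in base 2 is of Hammersley type.*

Given integers $D\ge2$ and $b\ge1$ with $Db\le m$, cut the label into consecutive blocks,

$$z=(z_0,z_1,\dots,z_D),$$

where $z_1,\dots,z_D$ have $b$ bits each and $z_0$ holds the remaining bits. We consider two settings.

- **(P)** There are two inputs, the design is of Hammersley type, and we use the interaction dictionary.
- **(A)** There are $d=D$ inputs and we use the additive dictionary. The binary digits of input $l$ are the bits of $z$ with block $z_l$ moved to the end.

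Let $V$ be the space of functions $v_1+\dots+v_D$ on $\{0,1\}^m$ in which $v_l$ does not depend on $z_l$. In both settings, elements of $V$ have short wavelet expansions.

**Lemma 2.2.** *Consider setting (P) or (A). Let $v\in V$, and let $e$ vanish outside a set of $\eta n$ points. Then $v+e$ agrees on the design with an expansion $g$ such that*

$$|g|_0\le Cm^2n\,(D2^{-b}+\eta).$$

## 3. Sparse functions that resemble noise

### 3.1. Construction

A Walsh function is a character $z\mapsto(-1)^{\langle k,z\rangle}$. Every such function is close to $V$ in Hamming distance.

**Lemma 3.1.** *Every Walsh function of $(z_1,\dots,z_D)$ agrees with an element of $V$ outside a fraction $2^{-D}$ of the points.*

It follows that any combination of $2^{D-b}$ Walsh functions is compressible, however large its coefficients. We choose a combination which coincides, at most points, with a highly independent random sequence. Variables are called $r$-wise independent if any $r$ of them are independent.

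**Theorem 3.2.** *Let $D\ge2$, $b\ge1$ and $u\ge3$ be integers such that*

$$D\ge10^4\,b^2u^3(\log_2D)^2,\qquad m\ge Db.\tag{2}$$

*In setting (P) or (A) there is a random expansion $f$ in the dictionary such that:*

*(i) the values $f(\boldsymbol x_i)$ are uniform on $\{-\sigma,0,\sigma\}$ and $2^u$-wise independent;*

*(ii) $\mathbb E|f|_0\le Cm^32^{-b}n$.*

*Consequently $\mathbb E\rho(f)\le Cm^32^{-b}\sigma^2$ and $\mathbb E\|\hat f_0-f\|_n^2\le Cm^42^{-b}\sigma^2$.*

For the rest of this section, $f$ is this random function, independent of the noise. Expectations are taken over both.

### 3.2. Lower bounds

We first consider polynomial estimators. Their coefficients may depend in any way on the design and on the law of $f$.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, suppose that each fitted value $\hat f(\boldsymbol x_i)$ is a polynomial of degree at most $2^{u-1}$ in $y_1,\dots,y_n$. Then*

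$$\mathbb E\|\hat f-f\|_n^2\ge\sigma^2/24.$$

Next let $K_1,\dots,K_M$ be positive semidefinite $n\times n$ matrices and let $H_0$ be a subspace of $\mathbb R^n$, all fixed before $f$ and the noise are drawn. Write $|\cdot|$ for the Euclidean norm. For $\lambda>0$, let $\hat f_\lambda$ have fitted values $g_0+\sum_jK_j^{1/2}\gamma_j$, where $g_0\in H_0$ and $\gamma_j\in\mathbb R^n$ minimize

$$\frac12\Big|y-g_0-\sum_{j=1}^MK_j^{1/2}\gamma_j\Big|^2+\lambda\sum_{j=1}^M|\gamma_j|.\tag{3}$$

This is least squares penalized by a sum of $M$ reproducing kernel norms. It includes the WK-ANOVA and COSSO criteria. It also includes the weighted lasso and group lasso in any dictionary, with weights depending on the design.

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, suppose that $\log M\le2^{u-3}$. Then*

$$\mathbb E\inf_{\lambda>0}\|\hat f_\lambda-f\|_n^2\ge\frac{c\,\sigma^2}{\log(2M)}.$$

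The infimum is inside the expectation, so the bound covers cross-validation and every other choice of $\lambda$.

## 4. Polynomial time estimators

### 4.1. Definition

An estimator *adapts with factor $\Lambda=\Lambda(n)\ge1$* if

$$\mathbb E\|\hat f-f\|_n^2\le\Lambda\,\rho(f)\quad\text{for every }f.$$

It may be randomized, and its fitted values need not come from a sparse expansion. Running times count arithmetic operations and random draws.

We recall the function of Banerjee et al. (2012). Let $N$ be a power of two, let $q\equiv1\pmod{2N}$ be prime, and let $p\le q$. Put $R_q=\mathbb F_q[X]/(X^N+1)$. The secret key consists of units $s_1,\dots,s_m$ of $R_q$ and an independent element $a$, uniform either on $R_q$ or on its units. For $z$ with bits $z^{(1)},\dots,z^{(m)}$, set

$$T(z)=\text{constant coefficient of }a\prod_{j=1}^ms_j^{z^{(j)}},\qquad F(z)=\Big\lfloor\frac pq\,T(z)\Big\rceil\bmod p,\tag{4}$$

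where $\lfloor\cdot\rceil$ rounds to the nearest integer. Let $F_{\rm unif}$ be defined in the same way from independent uniform values $T(z)\in\mathbb F_q$. The *advantage* of a test is the absolute difference between its acceptance probabilities under $F$ and under $F_{\rm unif}$.

### 4.2. Reduction

**Theorem 4.1.** *In setting (P) with $\sigma=1$, suppose that an estimator running in time polynomial in $n$ adapts with factor $\Lambda$. Put $b=\lceil\log_2(m^4\Lambda)\rceil$, and suppose that*

$$N\ge m,\qquad p^2\ge2^b,\qquad Nb^3(\log q)^2=o(m^2).\tag{5}$$

*Then, for large $m$, a test running in time $2^{O(m)}$ distinguishes $F$ from $F_{\rm unif}$ with advantage at least $1/300$.*

Suppose that $\Lambda$ is a power of $\log n$ and fix $0<\varepsilon<1$. Then (5) allows $N$ of order $m^{2-\varepsilon}$, with $p$ and $q$ polynomial in $N$. The test runs in time $\exp\{O(N^{1/(2-\varepsilon)})\}$. We know of no attack on (4) that is this fast when $q/p$ is also a large power of $N$. If there is none, then no polynomial time estimator adapts with a polylogarithmic factor.

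Banerjee et al. (2012) derive pseudorandomness from the ring learning with errors problem when $\log q$ is at least of order $m\log N$, which (5) excludes. The small modulus version underlies the SPRING construction (Banerjee et al., 2014), and its security is a conjecture. Theorem 4.1 therefore does not give hardness under a standard lattice assumption.

## 5. Examples

### 5.1. Example 1: two inputs on a Sobol' design

Consider setting (P). Fix $\alpha,\beta>0$ with $\alpha+\beta<1/3$, and take

$$b=\lceil2m^\alpha\rceil,\qquad u=\lceil m^\beta\rceil+3,\qquad D=\lfloor m/b\rfloor.$$

Since $1-\alpha>2\alpha+3\beta$, condition (2) holds for large $m$. Theorems 3.2–3.4 give the following risks for one and the same random function.

| Estimator | Average risk |
|---|---|
| Exhaustive model selection | at most $2^{-m^\alpha}\sigma^2$ |
| Any polynomial of degree at most $2^{m^\beta}$ | at least $\sigma^2/24$ |
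| Criterion (3), with $\log M\le2^{m^\beta}$ and the best $\lambda$ | at least $c\sigma^2/\log(2M)$ |

In particular, criterion (3) with polynomially many kernels cannot adapt with factor $\exp\{(\log n)^\alpha\}$ for any $\alpha<1/3$.

### 5.2. Example 2: additive models

Consider setting (A). Fix $\alpha,\beta>0$ with $2\alpha+3\beta<1$. Take $b=\lceil2d^\alpha\rceil$ and $u=\lceil d^\beta\rceil+3$, and suppose that $db\le m\le2^{d^\alpha/5}$.

For large $d$, model selection has average risk at most $2^{-d^\alpha}\sigma^2$. Polynomials of degree at most $2^{d^\beta}$ have average risk at least $\sigma^2/24$, and Theorem 3.4 applies when $\log M\le2^{d^\beta}$. For these estimators the loss is thus exponential in a power of $d$, although the factor in (1) is only $\log n$. If $d$ is a sufficiently large power of $\log\log n$, both the loss and the degree exceed every power of $\log n$.

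### 5.3. Example 3: functions with few terms

The functions of Example 1 have $n^{1-o(1)}$ terms, but this is not essential for polynomial estimators. Fix $0<\gamma<1$ and take $D=\lfloor\gamma m/b\rfloor$, with $b$ and $u$ as in Example 1. Use the construction for a single value of $z_0$, and set $f=0$ at the other design points.

The signal now occupies $n'=2^{Db}\le n^\gamma$ points. The proofs of Theorems 3.2 and 3.3, applied to these points, give $\mathbb E|f|_0\le Cm^32^{-b}n'$ and a polynomial risk of at least $\sigma^2n'/(24n)$. The ratio to the ideal risk is unchanged.

## 6. Conclusion

We have shown that, on standard Latin hypercubes in the plane, one wavelet interaction term can hide a compressible signal from low-degree polynomials and from penalties built on polynomially many kernels. Their loss is at least $\exp\{(\log n)^\alpha\}$ for every $\alpha<1/3$. No redesign of the wavelets or of their weights, within that class, restores ideal adaptation.

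For arbitrary polynomial time estimators, the conclusion depends on the conjectured security of (4). It would be valuable to base it on a standard assumption, and to determine whether $1/3$ is the right exponent.

## Proofs

**Proof of Lemma 2.1.** Let $A_j$ and $B_j$ be the spans of the first $j$ rows of $G_1$ and $G_2$. By assumption $A_j\oplus B_{m-j}=\mathbb F_2^m$. Counting dimensions, there is a nonzero $e_j\in A_j\cap B_{m-j+1}$. It lies neither in $A_{j-1}$ nor in $B_{m-j}$. Hence $e_1,\dots,e_j$ span $A_j$, and $e_{m-j+1},\dots,e_m$ span $B_j$.

Label the point of index $k$ by the bits $\langle e_j,k\rangle$. Two points share their first $j$ bits exactly when their first coordinates share $j$ leading digits. The same holds for the last $j$ bits and the second coordinates. $\square$

**Proof of Lemma 2.2.** Take a run of consecutive grid values. Enclose it in an arc $I$ of the circle whose endpoints lie midway between grid values.

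A wavelet has mean zero, so it is orthogonal to $1_I$ unless its support contains an endpoint. This leaves at most $C$ wavelets at each level. Those of level $j\ge m+J_0$ vanish within distance $1/(4n)$ of every grid value. The partial sum over $j<m+J_0$ therefore equals $1_I$ almost everywhere near the grid, and on the grid by right continuity. It has at most $Cm$ terms. Taking products, the indicator of a rectangle agrees on the design with an expansion of at most $Cm^2$ terms.

Call a *line* a set of labels obtained by letting one block $z_l$, $l\ge1$, vary while all other bits are fixed. There are $Dn2^{-b}$ lines, and their indicators span $V$.

In setting (P), a line is specified by a prefix and a suffix of $z$, so it is the set of design points in a rectangle. In setting (A), it is a run of consecutive values of input $l$. In both settings a single point is a run for the first input. Summing over the lines and over the support of $e$ gives the bound. $\square$

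**Proof of Lemma 3.1.** Write the Walsh function as $\chi=\prod_{l=1}^D\chi_l(z_l)$. If some $\chi_l$ is constant, then $\chi\in V$. Otherwise each $\chi_l$ equals $-1$ on exactly half of its domain, so

$$e=\prod_{l=1}^D(\chi_l-1)$$

is supported on a fraction $2^{-D}$ of the points. In the expansion of this product, every term other than $\chi$ omits a block. Hence $\chi-e\in V$. $\square$

**Proof of Theorem 3.2.** We use the following result.

**Lemma A.1** (Guruswami et al., 2009, Theorem 3.3, with their parameter $h=2$). *Let $E$ be an irreducible polynomial of degree $m_0$ over the field $\mathbb F_L$. For a polynomial $P$ of degree less than $m_0$ and $a\in\mathbb F_L$, put*

$$h_a(P)=\big((P^{2^i}\bmod E)(a)\big)_{0\le i<u}\in\mathbb F_L^u.$$

*For every set $S$ of at most $2^u$ such polynomials, the number of distinct pairs $(a,h_a(P))$ with $a\in\mathbb F_L$ and $P\in S$ is at least $\{L-(m_0-1)u\}|S|$.*

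By scaling we may take $\sigma=1$. We use independent copies of the construction for the different values of $z_0$, so it suffices to work with the remaining $m_0=Db$ bits.

Let $L$ be the power of two with $2m_0u\le L<4m_0u$. Identify $z\in\{0,1\}^{m_0}$ with the polynomial having these bits as coefficients. Squaring is additive in characteristic two, so each map $z\mapsto h_a(z)$ is $\mathbb F_2$-linear.

Let $s(a,w)$, for $a\in\mathbb F_L$ and $w\in\mathbb F_L^u$, be independent and uniform on $\{-1,0,1\}$. Define the integer

$$W(z)=\sum_{a\in\mathbb F_L}s\big(a,h_a(z)\big),$$

and let $\mu(z)\in\{-1,0,1\}$ be its residue modulo 3.

*Independence.* Let $S$ be a nonempty set of at most $2^u$ labels. The sums $W(z)$, $z\in S$, contain $L|S|$ terms in all. By Lemma A.1 they involve more than $L|S|/2$ distinct entries of $s$. Some entry therefore occurs exactly once.

It follows that $\sum_{z\in S}c_z\mu(z)$ is uniform modulo 3 whenever all the $c_z$ are nonzero modulo 3. So the joint law of any $2^u$ values of $\mu$ has no nontrivial Fourier coefficient, and is uniform.

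*Approximation by Walsh functions.* Put $t=\lceil\sqrt{2Lb}\,\rceil\le4b\sqrt{Du}$. For fixed $z$, the $L$ terms of $W(z)$ are independent. Hoeffding's inequality gives

$$\mathbb P(|W(z)|>t)\le2e^{-b}.\tag{6}$$

Let $G$ be the real polynomial of degree at most $2t$ that sends each integer in $[-t,t]$ to its residue in $\{-1,0,1\}$. Then $\mu(z)=G(W(z))$ whenever $|W(z)|\le t$.

Since $h_a$ is linear, any function of $h_a(z)$ is a combination of at most $L^u$ Walsh functions, including the constant one. Thus $W$ lies in the span of at most $L^{u+1}$ Walsh functions. Products of Walsh functions are Walsh functions, so $G(W)$ is a combination of at most $R=L^{2t(u+1)}$ of them.

By (2) we have $b,u\le D/100$, and so $L\le D^5$. Hence

$$\log_2R\le80\,b\,u^{3/2}\sqrt D\,\log_2D\le0.8D\le D-b.$$

*Compression.* By Lemma 3.1, $G(W)$ agrees with an element of $V$ outside a fraction $R2^{-D}\le2^{-b}$ of the points. Combining this with (6), and joining the copies, we obtain

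$$\mu=v+e,\qquad v\in V,\qquad\mathbb E\,\#\operatorname{supp}e\le3\cdot2^{-b}n.$$

Let $f$ be the expansion given by Lemma 2.2. It satisfies (i) and (ii). The last two assertions follow from the definition of $\rho$ and from (1). $\square$

**Proof of Theorem 3.3.** We need an elementary bound.

**Lemma A.2.** *If $\theta\in[-1,1]$ is independent of $\xi\sim N(0,1)$, every estimator of $\theta$ from $y=\theta+\xi$ has mean squared error at least $\operatorname{Var}(\theta)/16$.*

To see this, note that $\mathbb P(|y|\le1)\ge0.47$. On that event $e^{-(y-\theta)^2/2}$ lies in $[e^{-2},1]$ for every $\theta\in[-1,1]$. The posterior law then dominates $e^{-2}$ times the prior, so its variance is at least $e^{-2}\operatorname{Var}(\theta)$. Finally $0.47e^{-2}>1/16$.

Now take $\sigma=1$ and let $\mu$ be the vector of design values of $f$. For fixed noise, $(\hat f(\boldsymbol x_i)-\mu_i)^2$ is a polynomial of degree at most $2^u$ in $\mu$. Its expectation is therefore the same as if all coordinates of $\mu$ were independent. In that case the other responses carry no information about $\mu_i$. Lemma A.2, with variance $2/3$, gives the bound $1/24$. $\square$

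**Proof of Theorem 3.4.** Take $\sigma=1$, so that $y=\mu+\xi$. Let $\hat\mu$ be the fitted vector and $w=y-\hat\mu$ the residual. Then $\hat\mu-\mu=\xi-w$. Put

$$\mathcal K_\lambda=\{v\in H_0^\perp:\ v^TK_jv\le\lambda^2\text{ for all }j\}.$$

The optimality conditions for (3) say that $w\in\mathcal K_\lambda$ and $\langle\hat\mu,w\rangle=\lambda\sum_j|\gamma_j|$. By the Cauchy–Schwarz inequality,

$$\langle\hat\mu,v\rangle\le\langle\hat\mu,w\rangle\qquad\text{for all }v\in\mathcal K_\lambda.\tag{7}$$

*Two simple cases.* If $\dim H_0\ge n/2$, the error is at least the norm of the projection of $\xi$ on $H_0$, whose expected square is at least $n/2$. Let $H$ be the sum of $H_0$ and the ranges of the $K_j$. If $\dim H\le n/2$, the error is at least the distance from $\mu$ to $H$, whose expected square is at least $n/3$. We may therefore assume $\dim H_0<n/2<\dim H$.

*A comparison matrix.* We use the determinant argument of Kiefer and Wolfowitz (1960). Let $\Pi$ be the projection on $H_0^\perp$. For $a>0$, let $K$ maximize $\log\det(I+aK)$ over the convex hull of the matrices $\Pi K_j\Pi$. Put

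$$Q=\Pi(I+aK)^{-1}.$$

Since $\Pi$ commutes with $K$, we have $0\preceq Q\preceq I$. The first order condition gives

$$a\operatorname{tr}(QK_j)\le\operatorname{tr}\{aK(I+aK)^{-1}\}\le n\qquad\text{for all }j.\tag{8}$$

By strict concavity the maximizer is unique, so $Q$ is continuous in $a$. As $a\to0$, $\operatorname{tr}Q\to n-\dim H_0$. The matrix $Q$ vanishes on $H_0$ and is the identity on $H^\perp$. By (8), it tends to zero on $H\cap H_0^\perp$ as $a\to\infty$, so $\operatorname{tr}Q\to n-\dim H$. We fix $a$ such that $\operatorname{tr}Q=n/2$.

*A likely event.* Let $\ell=\lceil\log M\rceil+2$, so that $2\ell\le2^u$. Moments of $\mu$ up to order $2\ell$ are those of independent symmetric variables bounded by one. Hence $\|\langle v,\mu\rangle\|_{L_{2\ell}}^2\le2\ell|v|^2$ for every fixed $v$.

Diagonalizing $QK_jQ$ and using (8), we get

$$\|\mu^TQK_jQ\mu\|_{L_\ell}\le2\ell\operatorname{tr}(QK_jQ)\le2\ell n/a.$$

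By Markov's inequality, with probability at least $1-Me^{-\ell}\ge1-e^{-2}$,

$$\max_j\mu^TQK_jQ\mu\le2e\ell n/a.\tag{9}$$

The forms $\xi^T(I-Q)\xi$ and $\mu^TQ\mu$ have means $n/2$ and $n/3$, and variances at most $2n$. Also $\mathbb E\langle\mu,\xi\rangle^2\le n$, and (2) forces $n$ to be large. By Chebyshev's inequality there is an event of probability at least $1/2$, not depending on $\lambda$, on which (9) holds together with

$$\xi^T(I-Q)\xi\ge\frac n3,\qquad\mu^TQ\mu\ge\frac n4,\qquad|\xi|\le2\sqrt n,\qquad|\langle\mu,\xi\rangle|\le n^{3/4}.$$

We work on this event and write $\delta=|\hat\mu-\mu|$.

*Small $\lambda$.* Suppose that $a\lambda^2\le n/12$. Since $w\in\mathcal K_\lambda$,

$$w^T(I-Q)w\le a\,w^TKw\le n/12.$$

Therefore

$$\delta\ge|(I-Q)^{1/2}(\xi-w)|\ge\sqrt{n/3}-\sqrt{n/12}=\sqrt{n/12}.$$

*Large $\lambda$.* Suppose that $a\lambda^2>n/12$, and put $\kappa=(24e\ell)^{-1/2}$. By (9), $v=\kappa Q\mu$ belongs to $\mathcal K_\lambda$. We may assume $\delta\le\sqrt n/8$. Since $|\mu|\le\sqrt n$,

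$$\langle\hat\mu,v\rangle\ge\kappa(n/4-\delta\sqrt n)\ge\kappa n/8.$$

On the other hand,

$$\langle\hat\mu,w\rangle=\langle\mu,\xi\rangle+\langle\hat\mu-\mu,\xi-\mu\rangle-\delta^2\le n^{3/4}+3\delta\sqrt n.$$

We have $\ell\le2^u\le n^{1/100}$, so $n^{3/4}\le\kappa n/16$. Inequality (7) now gives $\delta\ge\kappa\sqrt n/48$.

Thus, with probability at least $1/2$, we have $\delta^2/n\ge c/\ell$ for all $\lambda$ at once. $\square$

**Proof of Theorem 4.1.** Take $D=\lfloor m/b\rfloor$. Call a *phase product* any function $\exp\{i\sum_{l=0}^D\phi_l(z_l)\}$ with real $\phi_l$. Products of such functions are again phase products.

*Phase products are close to $V$.* Choose each $\phi_l$ with values in $[-\pi,\pi]$. Let $\Phi=\sum_{l=1}^D(\phi_l-\bar\phi_l)$, where $\bar\phi_l$ is the average of $\phi_l$. By Hoeffding's inequality, $|\Phi|\le D/6$ outside a fraction $2e^{-D/711}$ of the points. Where this holds,

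$$\Big|e^{i\Phi}-\sum_{j<D}\frac{(i\Phi)^j}{j!}\Big|\le\frac{(D/6)^D}{D!}\le2^{-D}.$$

Every monomial of degree less than $D$ in $\phi_1,\dots,\phi_D$ omits a block. Also, $V$ is stable under multiplication by functions of $z_0$. Hence each phase product is within $2^{-D}$ of an element of $V+iV$, outside a fraction $2e^{-D/711}$ of the points.

*The pseudorandom signal is compressible.* Set $\mu(z)=\cos(2\pi F(z)/p)$. The polynomial $X^N+1$ has $N$ distinct roots $\zeta$ in $\mathbb F_q$, and

$$T(z)=\sum_\zeta N^{-1}a(\zeta)\prod_{j=1}^ms_j(\zeta)^{z^{(j)}}.$$

Represent the summand of index $\zeta$ by an integer in $(-q/2,q/2)$, and let $\theta_\zeta(z)$ be that integer divided by $q$. With $\Theta=\sum_\zeta\theta_\zeta$ we have

$$|\mu-\cos(2\pi\Theta)|\le\pi/p.$$

For fixed $z$ and $s_1,\dots,s_m$, the $\theta_\zeta(z)$ are independent, symmetric and bounded by $1/2$. Hence

$$\mathbb P\big(|\Theta(z)|>\sqrt{Nb}\,\big)\le2e^{-2b}.$$

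Let $t=\lceil40\sqrt{Nb}\,\rceil$, which is at least $b$ for large $m$. Let $G$ be the Taylor polynomial of $x\mapsto\cos(2\pi x)$ of degree less than $t$. When $|\Theta|\le\sqrt{Nb}$,

$$|\cos(2\pi\Theta)-G(\Theta)|\le\big(2\pi e\sqrt{Nb}/t\big)^t\le2^{-b}.$$

Each $\theta_\zeta$ is a function, bounded by $1/2$, of the element $\prod_js_j(\zeta)^{z^{(j)}}$ of $\mathbb F_q^*$. Expanding it in multiplicative characters writes it as a combination of fewer than $q$ phase products, with coefficients of modulus at most $1/2$. So $G(\Theta)$ is a combination of at most $R=(4Nq)^t$ phase products, and the moduli of its coefficients sum to at most $R$.

Since $N<q$, condition (5) gives $\log R=o(D)$, and hence also $b=o(D)$. For large $m$, both $2Re^{-D/711}$ and $R2^{-D}$ are then at most $2^{-b}$. Replacing each phase product by its approximation and taking real parts, we obtain

$$\mu=v+e+h,\qquad v\in V,\qquad\mathbb E\,\#\operatorname{supp}e\le3\cdot2^{-b}n,\qquad\|h\|_\infty\le\frac\pi p+2^{1-b}.$$

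Lemma 2.2 and $p^2\ge2^b$ yield

$$\mathbb E\rho(\mu)\le Cm^32^{-b}\le\frac{C}{m\Lambda}.$$

*The test.* Query all $2^m$ inputs and form $\mu$. Add independent standard normal noise, run the estimator, and truncate its fitted values to $[-1,1]$. Call the result $\hat\mu$, and accept with probability $\|\hat\mu-\mu\|_n^2/4$. This takes time $2^{O(m)}$.

Under $F$, the acceptance probability is at most $\Lambda\,\mathbb E\rho(\mu)/4=O(1/m)$. Under $F_{\rm unif}$, the values of $\mu$ are independent, with variance at least $1/4$ for large $m$. By Lemma A.2 the acceptance probability is then at least $1/256$. The advantage exceeds $1/300$ for large $m$. $\square$

## References

Alman, J., Williams, R., 2017. Probabilistic rank and matrix rigidity. Proceedings of STOC.

Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16, 37–56.

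Banerjee, A., Brenner, H., Leurent, G., Peikert, C., Rosen, A., 2014. SPRING: fast pseudorandom functions from rounded ring products. Proceedings of Fast Software Encryption.

Banerjee, A., Peikert, C., Rosen, A., 2012. Pseudorandom functions and lattices. Proceedings of EUROCRYPT.

Birgé, L., Massart, P., 2001. Gaussian model selection. Journal of the European Mathematical Society 3, 203–268.

Buhai, R.-D., Ding, J., Tiegel, S., 2024. Computational-statistical gaps for improper learning in sparse linear regression. Proceedings of COLT.

Chatterjee, S., Goswami, S., 2021. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. Annals of Statistics 49.

Chazelle, B., 1990. Lower bounds for orthogonal range searching: I. The reporting case. Journal of the ACM 37, 200–212.

Daniely, A., 2016. Complexity theoretic limitations on learning halfspaces. Proceedings of STOC.

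Dick, J., Pillichshammer, F., 2010. Digital Nets and Sequences. Cambridge University Press.

Donoho, D. L., 1997. CART and best-ortho-basis: a connection. Annals of Statistics 25, 1870–1911.

Donoho, D. L., Johnstone, I. M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

Dvir, Z., Liu, A., 2020. Fourier and circulant matrices are not rigid. Theory of Computing 16.

Guruswami, V., Umans, C., Vadhan, S., 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. Journal of the ACM 56(4).

Haris, A., Simon, N., Shojaie, A., 2018. Wavelet regression and additive models for irregularly spaced data. Proceedings of NeurIPS. arXiv:1903.04631.

Holmgren, J., Wein, A. S., 2021. Counterexamples to the low-degree conjecture. Proceedings of ITCS.

Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2021. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

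Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2024. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kerkyacharian, G., Picard, D., 2004. Regression in random design and warped wavelets. Bernoulli 10, 1053–1105.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 363–366.

Kovac, A., Silverman, B. W., 2000. Extending the scope of wavelet regression methods by coefficient-dependent thresholding. Journal of the American Statistical Association 95, 172–183.

Lin, Y., Zhang, H. H., 2006. Component selection and smoothing in multivariate nonparametric regression. Annals of Statistics 34, 2272–2297.

Lippert, L., Potts, D., Ullrich, T., 2023. Fast hyperbolic wavelet regression meets ANOVA. Numerische Mathematik 154. arXiv:2108.13197.

Meier, L., van de Geer, S., Bühlmann, P., 2009. High-dimensional additive modeling. Annals of Statistics 37, 3779–3821.

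Oliveira, I. C., Santhanam, R., Tell, R., 2019. Expander-based cryptography meets natural proofs. Proceedings of ITCS.

Schramm, T., Wein, A. S., 2022. Computational barriers to estimation from low-degree polynomials. Annals of Statistics 50.

Siegel, A., 2004. On universal classes of extremely random constant-time hash functions. SIAM Journal on Computing 33, 505–543.

Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.

Zhang, Y., Wainwright, M. J., Jordan, M. I., 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. Proceedings of COLT.

Zhang, Y., Wainwright, M. J., Jordan, M. I., 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics 11. arXiv:1503.03188.
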